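\documentclass[letterpaper,11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Singularity Threshold and the Eigenvector Supports of Euclidean Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the adjacency matrix $\A$ of the random geometric graph (RGG) on $n$ uniform points of the torus in fixed dimension $d\ge2$, with the Euclidean distance, radius $r_n\le 1/20$ and average degree $a_n$. We prove that $\A$ is invertible with probability $\exp(-c_dn/a_n^{\kappa_d})+o(1)$, where $\kappa_d=\min\{3d-2,2d+1\}$ and $c_d>0$ is explicit. The threshold is thus $a_n\asymp n^{1/4}$ in the plane and $a_n\asymp n^{1/(2d+1)}$ for $d\ge3$, far above the connectivity threshold. The main tool is a unique continuation theorem. When $a_n$ exceeds a sufficiently large power of $\log n$, with high probability every eigenvector either has only $o(n)$ zero entries, or has at most $\log^8n$ nonzero entries in each ball of radius $r_n$. In the same range of degrees, we show that all but $o(n)$ eigenvalues are simple, and we find the limit laws of the multiplicities of $0$, $-1$ and $-2$.
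\end{abstract}

\section{\bf Introduction}

The random geometric graph (RGG) is the standard model of a network whose links are decided by proximity \cite{gilbert,penrose}. Take independent uniform nodes $x_1,\dots,x_n$ on the $d$-dimensional unit torus, and join two distinct nodes when their distance is at most $r_n$. Throughout this paper, $d\ge2$ is fixed, the distance is Euclidean and $r_n\le1/20$. We write $\A$ for the adjacency matrix. Up to a factor $1-1/n$, the average degree is
\[
a_n=\theta_d\,nr_n^d ,
\]
where $\theta_d$ is the volume of the unit ball of $\RR^d$. One speaks of the \emph{thermodynamic regime} when $a_n$ is constant, of the \emph{connectivity regime} when $a_n$ is at least of order $\log n$, and of the \emph{dense regime} when $a_n$ is of order $n$.

Much of the work on the spectrum of RGGs concerns limits of spectral measures or of extreme eigenvalues. The thermodynamic and dense regimes are treated in \cite{bordenave,adhikari,hirsch}, and Rai \cite{rai} compares the random walk on an RGG with the walk on a grid. Hamidouche, Cottatellucci and Avrachenkov \cite{hca} point out that normalizing $\A$ in the connectivity regime erases its eigenvalues of order one. They therefore study $\A$ itself, and compare it in L\'evy distance with the matrix of a deterministic grid graph, whose eigenvalues are explicit.

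We ask about these unnormalized eigenvalues individually. Which prescribed numbers are eigenvalues of $\A$, with what multiplicity, and where are the eigenvectors supported? In particular, when is $\A$ invertible? The L\'evy distance cannot detect a single eigenvalue in the limit, and we do not use the estimates of \cite{hca}.

The closest work on RGGs concerns symmetric motifs \cite{blackwell,nyberg,dettmann,schaefer}. Two nodes with the same other neighbors produce the eigenvalue $-1$ if they are adjacent, and $0$ if they are not. Such motifs give lower bounds on multiplicities. An upper bound must also exclude eigenvectors of large support.

For Erd\H{o}s--R\'enyi graphs this was done by Costello, Tao and Vu \cite{ctv} and by Costello and Vu \cite{cv}. There, invertibility sets in at the connectivity threshold; see also \cite{basak}. Random regular graphs, cores and the exact rank of sparse random graphs are treated in \cite{huang,fkss,gkss}. These arguments rest on independent edges or on random pairings. In an RGG, an entire row of $\A$ is determined by the $d$ coordinates of one node once the other nodes are placed.

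We prove that, for every sequence $r_n\le1/20$,
\begin{equation}\label{eq:main}
\PP\{\det\A\ne0\}=\exp\Big(-\frac{c_d\,n}{a_n^{\kappa_d}}\Big)+o(1),\qquad \kappa_d=\min\{3d-2,\,2d+1\}.
\end{equation}
The last null vectors to disappear are supported on six nodes when $d=2$, on four nodes when $d\ge4$, and on either when $d=3$.

At the threshold, $r_n$ is a negative power of $n$, so a null vector could occupy any of polynomially many small regions. We handle this by a unique continuation theorem, valid for all eigenvectors at once when $a_n\ge\log^{C_0}n$, with $C_0=C_0(d)$. It states that an eigenvector which is nonzero on a positive fraction of the nodes of one ball of radius $r_n$ is nonzero at almost all nodes of the graph. In this range we also deduce that almost all eigenvalues are simple. The idea of drawing this conclusion from almost full support appears in \cite{bernoulli}, for Bernoulli Schr\"odinger operators on the lattice.

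Our proofs borrow Esseen's Fourier method for anti-concentration \cite{esseen}, the sample compression argument of learning theory \cite{floyd}, and vertex exposure and decoupling \cite{ctv,cv}. Exchangeability is used to study kernel vectors in a similar spirit in \cite{fkss}.

Section~\ref{sec:main} states the lemmas and the main theorems. Section~\ref{sec:ex} evaluates them in low dimensions, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{\bf Exact Eigenvalues and Eigenvectors of RGGs}\label{sec:main}

We rescale so that the connection radius is $1$. The nodes then lie on a torus $\TT$ of side $1/r_n\ge20$, with intensity $N=nr_n^d=a_n/\theta_d$. We write $B(y,t)$ for a closed ball, and $|\cdot|$ for length, volume or cardinality. Put
\[
\Lambda=\log n,\qquad M=N^{\varepsilon},\qquad \ell=M^{17}/N .
\]
Here $\varepsilon=\varepsilon(d)>0$ is so small that each of the finitely many factors $M^{O(1)}$ below is $O(N^{1/10})$. Let $C_0=11/\varepsilon$. Except in Lemma~\ref{lem:count} and Theorem~\ref{thm:sing}, we assume
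\begin{equation}\label{eq:deg}
a_n\ge\log^{C_0}n .
\end{equation}
We only use its consequence $M\ge\Lambda^{10}$. ``W.h.p.'' means with probability tending to one. The $o(\cdot)$ terms are deterministic, and uniform over the vectors, sets and locations in each statement.

For $v\in\RR^n$ define
\[
g_v(x)=\sum_j v_j\one\{|x-x_j|\le1\},\qquad x\in\TT .
\]
The equation $(\A v)_i=\lambda v_i$ reads
\begin{equation}\label{eq:eig}
g_v(x_i)=(\lambda+1)v_i .
\end{equation}
For $V\subset[n]$, let $\K_\lambda(V)$ be the space of vectors supported in $V$ that satisfy \eqref{eq:eig} for all $i\in V$. It is the kernel of $\A_V-\lambda$, where $\A_V$ is the principal submatrix on $V$. The support of a subspace is the union of the supports of its vectors, and is attained by a generic vector.

Divide $\TT$ into equal cubic \emph{cells} of side $\sigma\asymp N^{-1/(3d)}$, and let $C_j$ be the cell of $x_j$. By Chernoff's bound, w.h.p.\ every cell contains $(1+o(1))N\sigma^d$ nodes. Let $\omega$ be the uniform probability measure on the unit sphere. For $S,T\subset[n]$ set
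\[
\rho_S=\frac1{N\sigma^d}\sum_{j\in S}\one_{C_j},\qquad \B(S,T)=\int\rho_T\,(\omega*\rho_S).
\]
Thus $\B(S,T)$ measures how often nodes of $S$ and $T$ are at distance close to $1$. It is symmetric and additive in each argument. On the event above,
\begin{equation}\label{eq:B}
0\le\B(S,T)\le\B([n],T)=(1+o(1))|T|/N .
\end{equation}

Fix a $1$-net of $\TT$ with $O(n)$ points. For a net point $z$, let $\Omega_k$ be the union of the cells that meet $B(z,2k)$, and let $X_k$ be the set of nodes in $\Omega_k$. Every point within distance $1$ of $\Omega_k$ lies in $\Omega_{k+1}$.

The first lemma is a Littlewood--Offord estimate in which the coefficients may depend on the nodes.

\begin{lemma}\label{lem:LO}
Fix an integer $R$. W.h.p., for every net point and every $v\in\RR^n$,
\[
\int_{\Omega_R}\one\{g_v=0\}\,(\omega*\rho_{\supp v})=o(1).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:LO}.\end{proof}

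Next we pass from typical points of $\TT$ to the nodes themselves. Fix a deterministic real sequence $\lambda_n$. Let $W_\lambda(T,F)$ be the space of vectors that vanish on $T$ and satisfy \eqref{eq:eig} outside $F$.

\begin{lemma}\label{lem:nodes}
Fix $R$. W.h.p.\ the following holds for every net point, all $T\subset X_R$, all $F$ with $|F\setminus T|\le2$, and all $U\subset T\cap F$. Let $\lambda$ be $\lambda_n$ or an eigenvalue of $\A_{[n]\setminus T}$, and let $W=W_\lambda(T,F)$. If $g_w(x_i)=0$ for all $w\in W$ and $i\in U$, then $\B(\supp W,U)=o(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:nodes}.\end{proof}

\begin{definition}
A nonzero vector is \emph{admissible} if it is an eigenvector of $\A$, or if it satisfies \eqref{eq:eig} with $\lambda=\lambda_n$ at all but at most two nodes.
\end{definition}

\begin{lemma}[Unique continuation]\label{lem:UC}
W.h.p.\ every admissible vector $v$ is of one of two kinds.
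\begin{itemize}
\item \emph{Extended:} $v$ vanishes at $o(N)$ nodes of each unit ball, and $|\{g_v=0\}|=o(|\TT|)$.
\item \emph{Sparse:} $v$ is nonzero at $o(N)$ nodes of each unit ball.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:UC}.\end{proof}

Sparse vectors satisfy much stronger bounds than their definition requires.

\begin{lemma}\label{lem:sparse}
W.h.p., for every sparse admissible $v$ with support $S$ and every $y\in\TT$:
\begin{enumerate}
\item[(a)] $B(y,1)$ contains at most $\Lambda^8$ nodes of $S$;
\item[(b)] $|\{g_v\ne0\}\cap B(y,3)|\le C\Lambda^9/N$;
\item[(c)] if $M/N\le t\le M^{16}/N$ and the balls $B(y,t)$ and $B(y,Mt)$ contain the same nodes of $S$, then $v$ sums to zero over these nodes.
\end{enumerate}
In particular, every node of $S$ has another node within distance $M^2/N$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

\begin{lemma}\label{lem:noext}
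W.h.p.\ $\A$ has no extended eigenvector with eigenvalue $\lambda_n$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noext}.\end{proof}

It remains to identify the sparse eigenvectors. A \emph{pair} consists of two nodes at distance at most $\ell$.

\begin{definition}\label{def:motif}
A \emph{core} is a set of nodes of one of three types.
\begin{itemize}
\item A \emph{twin} is a single pair.
\item A \emph{square} consists of two pairs joined by a perfect matching and by no other edge.
\item A \emph{triangle} consists of three pairs $\{p_a,q_a\}$, $a\in\mathbb Z/3$, such that for each $a$, $q_ap_{a+1}$ is the only edge or the only non-edge between pairs $a$ and $a+1$. We put $s_a=1$ in the first case and $s_a=-1$ in the second.
\end{itemize}
The \emph{forbidden region} of a core is the union of the sets $B(x_p,1)\triangle B(x_q,1)$ over its pairs $\{p,q\}$ and of the balls of radius $\ell$ about its nodes. A \emph{motif} is a core whose forbidden region contains no node outside the core.
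\end{definition}

Consider a vector supported on a motif, with sum zero on each pair. It satisfies \eqref{eq:eig} outside the motif. On a twin, it is an eigenvector for $-1$. On a square, there is one such eigenvector for $0$ and one for $-2$, up to scaling. On a triangle, \eqref{eq:eig} becomes
\begin{equation}\label{eq:tri}
(\lambda+1)v_{q_a}=s_av_{p_{a+1}},\qquad (\lambda+1)v_{p_{a+1}}=s_av_{q_a}.
\end{equation}
This system has a nonzero solution with $v_{q_a}=-v_{p_a}$ exactly when $\lambda+1=-s_1s_2s_3$, and the solution is unique up to scaling. We call a motif that carries the eigenvalue $\lambda$ in this way a \emph{$\lambda$-motif}, and let $Y_\lambda$ be the number of $\lambda$-motifs.

To state the constants, put $b=2\theta_{d-1}$. Let $\nu_1,\nu_2,\nu_3\in\RR^d$ be unit vectors with sum zero, and let $\mathrm m(s,t)=\min(|s|,|t|)\one\{st>0\}$. Define
\begin{align*}
b_\square&=\frac{d\theta_d}{24}\int_{(\RR^{d-1})^2}(u\cdot w)_+^3\,e^{-b(|u|+|w|)}\,du\,dw,\\
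b_\triangle&=\frac{d(d-1)\theta_d\theta_{d-1}}{12}\Big(\frac{\sqrt3}2\Big)^{d-3}
\int_{(\RR^d)^3}\prod_{a\in\mathbb Z/3}\mathrm m(u_a\cdot\nu_a,u_{a+1}\cdot\nu_a)\,e^{-b|u_a|}\,du_a,\\
c_d&=\theta_d^{\kappa_d}\big(b_\triangle\one\{d\le3\}+b_\square\one\{d\ge3\}\big),\qquad
c_d'=\frac{d!}2\Big(\frac{\theta_d}{b}\Big)^d .
\end{align*}
These constants are positive and finite. Finally, set
\[
\beta_n(0)=\beta_n(-2)=\frac{c_d\,n}{a_n^{\kappa_d}},\qquad \beta_n(-1)=\frac{c_d'\,n}{a_n^{d-1}} .
\]

\begin{lemma}\label{lem:count}
Let $\lambda\in\{0,-1,-2\}$, and assume only that $a_n\to\infty$. Distinct motifs are disjoint, and for every fixed $k\ge1$,
\[
\EE\,Y_\lambda(Y_\lambda-1)\cdots(Y_\lambda-k+1)=(1+o(1))\beta_n(\lambda)^k .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

\begin{lemma}\label{lem:class}
There are random sets of nodes $\mathcal R,\mathcal R'$, with $\EE|\mathcal R|=o(n/a_n^{\kappa_d})$ and $\EE|\mathcal R'|=o(n/a_n^{d-1})$, for which the following holds w.h.p. Let $v$ be any sparse eigenvector, with eigenvalue $\lambda$, and let $i\in\supp v$. Suppose that $i\notin\mathcal R$ if $\lambda\ne-1$, and that $i\notin\mathcal R'$ if $\lambda=-1$. Then $i$ belongs to a $\lambda$-motif, on which $v$ is proportional to the eigenvector of that motif.
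\end{lemma}
\begin{proof}See Appendix~\ref{app:class}.\end{proof}

The main results follow. In all three, $d\ge2$ is fixed, the distance is Euclidean and $r_n\le1/20$.

\begin{theorem}\label{thm:vec}
If $a_n\ge\log^{C_0}n$, then w.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] Every eigenvector of $\A$ either has $o(n)$ zero entries, or has at most $\log^8n$ nonzero entries in each ball of radius $r_n$ of the unit torus.
\item[(ii)] $\A$ has $n-o(n)$ simple eigenvalues.
\item[(iii)] If moreover $a_n/n^{1/\kappa_d}\to\infty$, every eigenvector with eigenvalue different from $-1$ has $o(n)$ zero entries.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mult}
Let $a_n\ge\log^{C_0}n$ and $m_n(\lambda)=\dim\ker(\A-\lambda)$.
\begin{enumerate}
\item[(i)] Let $\lambda\in\{0,-1,-2\}$. If $\beta_n(\lambda)\to\beta\in[0,\infty)$, then $m_n(\lambda)$ converges in law to a Poisson variable with mean $\beta$. If $\beta_n(\lambda)\to\infty$, then $m_n(\lambda)/\beta_n(\lambda)\to1$ in probability.
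\item[(ii)] For every deterministic sequence $\lambda_n\notin\{0,-1,-2\}$, we have $m_n(\lambda_n)\,a_n^{\kappa_d}/n\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sing}
Formula \eqref{eq:main} holds with no lower bound on $a_n$. In particular, $\A$ is singular w.h.p.\ if $a_n/n^{1/\kappa_d}\to0$, and invertible w.h.p.\ if $a_n/n^{1/\kappa_d}\to\infty$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:vec}--\ref{thm:sing}]See Appendix~\ref{app:thm}.\end{proof}

\section{\bf Explicit Results in Low Dimensions}\label{sec:ex}

The values below are computed from the theorems; no simulation is involved.

For $d=2$, invertibility sets in at $a_n\asymp n^{1/4}$, that is, at $r_n\asymp n^{-3/8}$. The last null vectors live on triangle motifs. One example is the octahedron, for which all $s_a=-1$. The eigenvalue $-1$ persists into the dense regime. For fixed $r\le1/20$, its multiplicity is asymptotically Poisson with mean $\pi/(16r^2)$.

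For $d=3$, the eigenvalues $0$ and $-2$ disappear at $a_n\asymp n^{1/7}$. Since $c_3'=8/9$, the probability that $-1$ is not an eigenvalue tends to $\exp(-8/(9t^2))$ when $a_n\sim t\sqrt n$. When $a_n/\sqrt n\to\infty$, any prescribed number is w.h.p.\ not an eigenvalue.

The grid graph of \cite{hca} behaves differently. Its Fourier modes $m$ and $-m$ have the same eigenvalue, so it has at most $2^d$ simple eigenvalues. Under \eqref{eq:deg}, the RGG has $n-o(n)$ of them w.h.p.

\section{\bf Conclusion}\label{sec:conc}

For Euclidean RGGs on the torus with $d\ge2$ and $r_n\le1/20$, we found the singularity probability of the adjacency matrix up to $o(1)$. For degrees above a power of $\log n$, we proved a dichotomy for the supports of all eigenvectors, and showed that three motifs account for the multiplicities of $0$, $-1$ and $-2$ to leading order. Our results concern exact vanishing. They give no lower bound on the size of nonzero eigenvector entries or of the least singular value. Such bounds, other $\ell_p$-metrics, and the simplicity of every eigenvalue other than $-1$ above the threshold are not addressed here.

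\appendices

\section{Proof of Lemma \ref{lem:LO}}\label{app:LO}

In Appendices~\ref{app:LO}--\ref{app:UC} we condition on the cells $C_1,\dots,C_n$, and assume that every cell contains $(1+o(1))N\sigma^d$ nodes. The $x_j$ are then independent and uniform in their cells, and the sets $X_k$ are deterministic. Constants may depend on $R$. Since $ne^{-N}\to0$, a failure probability $O(e^{-N})$ for each net point suffices. Let $\Pi$ be the operator that averages a function over each cell.

For a coordinate vector $e$, let $\omega_e$ be the surface measure of the unit sphere weighted by $|u\cdot e|$. Since $\omega\le C\sum_e\omega_e$, it is enough to show that $\int\phi\one_Z=o(1)$, where
\[
Z=\{g_v=0\},\qquad S=\supp v\cap X_{R+1},\qquad \phi=\one_{\Omega_R}\,(\omega_e*\rho_S).
\]
We have $0\le\phi\le C$. A translation by $O(1/N)=o(\sigma)$ changes $\rho_S$ and $\phi$ by $o(1)$ in $L^1$.

Fix a large integer $K$. For an integer $k$ with $1\le|k|\le K$, put
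\[
\Delta(y)=\one\{|y+ke/N|\le1\}-\one\{|y|\le1\},\qquad E^\pm=\{\Delta=\pm1\}.
\]

\emph{Smoothing.} Slice the ball by lines parallel to $e$. This shows that, up to $o(1)$ in total variation, $N\one_{E^\pm}$ is $|k|$ times an average of $O(1/N)$-translates of the restriction of $\omega_e$ to a hemisphere. The two signs give the two hemispheres bounded by $e^\perp$. Hence
\begin{equation}\label{eq:p}
\big\|N|\Delta|*\rho_S-|k|\,\omega_e*\rho_S\big\|_1=o(1).
\end{equation}
For $d\ge2$, the Fourier transform of a smooth density on the sphere tends to zero at infinity \cite{stein}. By approximation, the same holds for continuous densities. Let $\chi$ be $\omega$ or $N\one_{-E^\pm}$. It follows that $\sup_\zeta\min(1,\sigma|\zeta|)|\hat\chi(\zeta)|=o(1)$. Also $\|(1-\Pi)\psi\|_2\le C\sup_{|h|\le\sqrt d\sigma}\|\psi(\cdot+h)-\psi\|_2$ for every $\psi$. Parseval's identity now gives
\begin{equation}\label{eq:smooth}
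\|(1-\Pi)(\chi*H)\|_2\le o(1)\|H\|_2\qquad\text{for all }H\in L^2(\TT).
\end{equation}

\emph{Concentration.} For fixed $S\subset X_{R+1}$ and $\xi\in(\RR/2\pi\mathbb Z)^S$, define
\[
\Phi(\xi)=\int\phi(x)\prod_{j\in S}e^{\mathrm i\xi_j\Delta(x-x_j)}\,dx,\qquad \bar\Phi(\xi)=\EE\,\Phi(\xi).
\]
Reveal the nodes of $S$ in at most $2N\sigma^d$ rounds, with at most one node from each cell in a round. The Doob martingale increment at node $j$ is $((1-\Pi)\psi_j)(x_j)$, where
\[
\psi_j=\sum_\pm(e^{\pm\mathrm i\xi_j}-1)\,\one_{-E^\pm}*H_j .
\]
Here $H_j$ is the product of $\phi$, the factors of the earlier nodes and the expected factors of the later nodes. The increments are $O_K(1/N)$.

Each factor, or expected factor, has modulus at most $1$ and is within $O_K(1/N)$ of $1$ in $L^1$. A round has $O(\sigma^{-d})$ nodes. So if $H$ is the first $H_j$ of a round, then $\|H_j-H\|_2^2=O_K(\sigma^{-d}/N)$ throughout that round. The conditional variance at $j$ is $\sigma^{-d}\|(1-\Pi)\psi_j\|_{L^2(C_j)}^2$. The cells of a round are disjoint, so by \eqref{eq:smooth} these variances add up, in one round, to at most
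\[
\sigma^{-d}N^{-2}\big(o(1)+O_K(\sigma^{-2d}/N)\big)=o(\sigma^{-d}N^{-2}).
\]
The total conditional variance is therefore surely $o(1/N)$.

Using $e^y\le1+y+y^2e^{|y|}$, we obtain $\EE\exp(tN\operatorname{Re}(\Phi-\bar\Phi))\le e^{o(N)}$ for every fixed real $t$, and likewise for the imaginary part. Thus a deviation of any fixed size has probability at most $e^{-LN}$ for every fixed $L$ and large $n$. Both $\Phi$ and $\bar\Phi$ are $O_K(1)$-Lipschitz in $\|\xi\|_\infty$. A union bound over $S$ and over a net of $e^{O_K(N)}$ values of $\xi$ shows that, with probability $1-O(e^{-N})$,
\begin{equation}\label{eq:conc}
|\Phi(\xi)-\bar\Phi(\xi)|\le1/K\qquad\text{for all }S,\xi,k,e .
\end{equation}

\emph{Anti-concentration.} Let $p_j(x)=\PP\{\Delta(x-x_j)\ne0\}$, which is at most $1/2$. Let $p=\sum_{j\in S}p_j=N|\Delta|*\rho_S$. Symmetrization gives $|\EE e^{\mathrm i\xi_j\Delta(x-x_j)}|\le e^{-p_j(1-\cos\xi_j)/2}$. Where $p>0$, convexity bounds the product of these quantities by
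\[
\sum_{j\in S}\frac{p_j}p\,e^{-p(1-\cos\xi_j)/2}.
\]
Put $\xi=\tau v$, average over $\tau\in[-L,L]$, and let $L\to\infty$. Since $v_j\ne0$ on $S$, the last expression has average at most $C(1+p)^{-1/2}$. The average of $\Phi(\tau v)$ is $\int\phi\,\one\{g_v(\cdot+ke/N)=g_v\}$. By \eqref{eq:conc} and \eqref{eq:p},
\[
\int\phi\,\one_Z\,\one_Z(\cdot+ke/N)\le\frac1K+C\int\frac{\phi}{\sqrt{1+|k|\phi}}+o(1)\le\frac C{\sqrt{|k|}}+o(1),
\]
with $C$ independent of $K$. The approximate translation invariance of $\phi$ and the Cauchy--Schwarz inequality give
\[
\Big(\int\phi\one_Z\Big)^2\le C\int\phi\,\Big(\frac1K\sum_{k=1}^K\one_Z(\cdot+ke/N)\Big)^2+o(1)\le\frac C{\sqrt K}+o(1).
\]
Since $K$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:nodes}}\label{app:nodes}

Fix $T$, $F$ and $U$. Fix also whether $\lambda$ is $\lambda_n$ or the $k$th eigenvalue of $\A_{[n]\setminus T}$, for a given $k$. There are at most $e^{CN}$ such choices. For each, the space $W$ and the set
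\[
Z=\{x:\ g_w(x)=0\text{ for all }w\in W\}
\]
do not depend on the positions of the nodes of $U$.

Fix $\eta>0$, and call a cell \emph{light} if $\Pi\one_Z\le\gamma$ on it. Condition on the nodes outside $U$. If at least $\eta N$ nodes of $U$ have light cells, then all nodes of $U$ lie in $Z$ with probability at most $\gamma^{\eta N}$. Choose the constant $\gamma>0$ so small that $e^{CN}\gamma^{\eta N}\le e^{-N}$. Then, outside an event of probability $e^{-N}$, the hypothesis of the lemma forces fewer than $\eta N$ nodes of $U$ to have light cells. With $S=\supp W\cap X_{R+1}$, we get
\[
\B(\supp W,U)\le2\eta+\frac2\gamma\int_{\Omega_R}(\Pi\one_Z)(\omega*\rho_S).
\]
By \eqref{eq:smooth}, removing $\Pi$ changes the integral by $o(1)$. Lemma~\ref{lem:LO}, applied to a generic vector of $W$, then shows that the integral is $o(1)$. Since $\eta$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:UC}}\label{app:UC}

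Let $v$ be admissible for $\lambda$, and write $\K=\K_\lambda$. We first show that few zeros of $v$ lie at distance about $1$ from a positive density of its support. Deleting such zeros increases the nullity by almost one per node. We show that a maximal set of nodes with this property would have to grow exponentially in space.

Fix an even $R$ and a net point, and put $X=X_R$. Let $\delta\to0$ be the bound in Lemma~\ref{lem:nodes}, chosen with $\delta\ge N^{-1/2}$. For $T\subset X$ set
\[
D(T)=|T|-\dim\K(T^c)+\dim\K([n]).
\]
By interlacing, $D(T)\ge0$. For disjoint $T,T'$, the symmetry of $\A$ gives
\begin{equation}\label{eq:orth}
\sum_{i\in T'}u_i\,g_w(x_i)=0\qquad\text{for all }u\in\K(T^c),\ w\in\K((T\cup T')^c).
\end{equation}
In particular, if the coordinates indexed by $T'$ are linearly independent on $\K(T^c)$, then
\begin{equation}\label{eq:del}
\K((T\cup T')^c)=\{w\in\K(T^c):\ w|_{T'}=0\},
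\end{equation}
and $g_w$ vanishes at the nodes of $T'$ for every such $w$.

\emph{Step 1: deleting zeros.} Let $T\subset X$, $|J|\le2$ and $u\in W_\lambda(T,T\cup J)$, where $J=\emptyset$ unless $\lambda=\lambda_n$. Put
\[
T'=\{i\in X\setminus(T\cup J):\ u_i=0,\ \B(\supp u,\{i\})\ge\delta^{1/3}/N\}.
\]
We claim that
\begin{equation}\label{eq:step1}
D(T\cup T')\le D(T)+C\delta^{2/3}N .
\end{equation}
We may assume $u\ne0$. If $J=\emptyset$, then $\lambda$ is an eigenvalue of $\A_{(T\cup T')^c}$, so Lemma~\ref{lem:nodes} applies in either case.

On $E=W_\lambda(T\cup T',T\cup T'\cup J)$, consider the functionals $w\mapsto g_w(x_i)$ for $i\in T'$. Let $T_0\subset T'$ index a basis of their span, and let $U=T'\setminus T_0$. Their common kernel is $W_\lambda(T\cup T',T\cup U\cup J)$, and it contains $u$. Lemma~\ref{lem:nodes} gives $\B(\supp u,U)\le\delta$, hence $|U|\le\delta^{2/3}N$.

The space $\K((T\cup T')^c)$ has codimension at most $2$ in $E$. On it, the functionals therefore have rank $q\ge|T'|-\delta^{2/3}N-2$. Their common kernel there is $E_0=\{w\in\K(T^c):w|_{T'}=0\}$, so $\dim\K((T\cup T')^c)=\dim E_0+q$. By \eqref{eq:orth}, $\dim\K(T^c)\le\dim E_0+|T'|-q$. Thus $D(T\cup T')-D(T)\le2(|T'|-q)$, which proves \eqref{eq:step1}.

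\emph{Step 2: a maximal set.} Apply Step 1 with $T=\emptyset$ and $u=v$, and call the resulting set $T_1$. Among the sets with $T_1\subset T\subset X$, choose one that maximizes $|T|-\delta^{-1/3}D(T)$. Then
\[
D(T)\le D(T_1)+\delta^{1/3}|X|=o(N).
\]
Let $S=\supp\K(T^c)$. Apply Step 1 to this $T$ and a generic $u\in\K(T^c)$, with $J=\emptyset$. Maximality gives $|T'|\le C\delta^{1/3}N$. By \eqref{eq:B} and the definition of $T'$,
\begin{equation}\label{eq:step2}
\B\big(S,\,X\setminus(T\cup S)\big)=o(1).
\end{equation}

\emph{Step 3: independent coordinates.} Choose $I\subset X\cap S$ so that, for every $k\le R$, the coordinates indexed by $I\cap X_k$ form a basis for those indexed by $X_k$, as functionals on $\K(T^c)$. We claim that
\begin{equation}\label{eq:step3}
\B(S,I)=o(1).
\end{equation}
For $I'\subset I$, let $S(I')$ be the support of $\{w\in\K(T^c):w|_{I'}=0\}$. By \eqref{eq:del} and Lemma~\ref{lem:nodes}, $\B(S(I'),I')\le\delta$.

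The space $\K(T^c)$ is spanned by vectors that are nonzero at no more than one node of $I$. So for each $j\in S$, one such vector is nonzero at $j$. Let $I'$ be a uniformly random subset of $I$. Then, for all but at most one $i\in I$, the event $\{j\in S(I'),\,i\in I'\}$ has probability at least $1/4$. Only $j\in X_{R+1}$ contribute to $\B(S,I)$, and $\B(\{j\},\{i\})\le N^{-2}\sigma^{-d}$. Averaging gives $\B(S,I)\le4\delta+O(N^{-1}\sigma^{-d})$, which is \eqref{eq:step3}.

\emph{Step 4: doubling.} Let $k<R$ and $f=\rho_{I\cap X_k}$. By \eqref{eq:step2} and \eqref{eq:step3}, $\B(I,X\setminus T)=o(1)$. Hence \eqref{eq:B} gives
\[
|I\cap X_k|/N=\int\rho_{T\cap X_{k+1}}\,(\omega*f)+o(1).
\]
Let $(u,u')$ be a rotation invariant random pair of unit vectors with $|u-u'|=1$. Each of $u$, $u'$ and $u-u'$ has law $\omega$. Since $0\le f\le1+o(1)$,
\[
f(x+u)+f(x+u')\le1+f(x+u)f(x+u')+o(1).
\]
Take expectations and integrate against $\rho_{T\cap X_{k+1}}$. The product term contributes at most $2\B(I,I)=o(1)$. Therefore
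\begin{equation}\label{eq:double}
|T\cap X_{k+1}|\ge2|I\cap X_k|-o(N).
\end{equation}
On the other hand, the map $w\mapsto(g_w(x_i))_{i\in T}$ on $\K(T^c)$ has kernel contained in $\K([n])$. Its rank is thus at least $|T|-D(T)$. Its components in $T\cap X_k$ then have rank at least $|T\cap X_k|-D(T)$, and they depend only on $w|_{X_{k+1}}$. Hence
\begin{equation}\label{eq:hall}
|I\cap X_{k+1}|\ge|T\cap X_k|-o(N).
\end{equation}
Together, \eqref{eq:double} and \eqref{eq:hall} give $|T\cap X_{k+2}|\ge2|T\cap X_k|-o(N)$ for $k\le R-2$. We have $|X_R|\le C_dR^dN$, with $C_d$ depending only on $d$. It follows that $|T_1\cap X_2|\le(2C_dR^d2^{-R/2}+o(1))N$. Recall the definition of $T_1$. Since $R$ is arbitrary, we conclude that w.h.p., for all admissible $v$ and all net points,
\begin{equation}\label{eq:interface}
\B(\supp v,\,X_2\setminus\supp v)=o(1).
\end{equation}

\emph{Step 5: propagation.} Now let $f=\rho_{\supp v}/\rho_{[n]}\in[0,1]$. By \eqref{eq:interface}, $\int_{B(y,3)}(1-f)(\omega*f)=o(1)$ for every $y\in\TT$. For any $x,x',x''$,
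\[
f(x)(1-f(x''))\le f(x)(1-f(x'))+f(x')(1-f(x'')).
\]
Apply this with $x'-x$ and $x''-x'$ independent of law $\omega$. The density of $\omega*\omega$ is a constant times $|x|^{-1}(4-|x|^2)^{(d-3)/2}$ on $|x|<2$, so it is bounded below on $|x|\le3/2$. We obtain
\[
\int_{B(y,3/4)}f\ \cdot\int_{B(y,3/4)}(1-f)=o(1).
\]
The average of $f$ over $B(y,3/4)$ is thus within $o(1)$ of $0$ or of $1$. It is continuous in $y$ and $\TT$ is connected, so the same alternative holds for all $y$. In the first case $v$ is sparse. In the second, $v$ has $o(N)$ zeros in each unit ball, and $\omega*\rho_{\supp v}=1+o(1)$ in $L^1(\Omega_2)$. Lemma~\ref{lem:LO} then gives $|\{g_v=0\}\cap\Omega_2|=o(1)$ for every net point, so $v$ is extended. \qed

\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

\emph{Geometric estimates.} Let $\mathcal A_t(y)=\{x:\ ||x-y|-1|\le t\}$. For small $t$ and $\varrho=|y-y'|\le3$,
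\begin{equation}\label{eq:ann}
|\mathcal A_t(y)\cap\mathcal A_t(y')|\le\frac{Ct^2}{\min\{\varrho,\ (|2-\varrho|+t)^{1/2}\}} .
\end{equation}
The intersection is empty for $\varrho>3$. To prove \eqref{eq:ann}, use polar coordinates about $y$. The radius lies in an interval of length $2t$. The cosine $c$ of the angle with $y'-y$ equals $\varrho/2+O(t/\varrho)$, and its density under $\omega$ is at most $C(1-|c|)^{-1/2}$. The case $\varrho=O(t)$ is trivial.

By Chernoff's bound and a union bound over nodes and dyadic $u$, w.h.p.
\begin{equation}\label{eq:near}
\#\{i:\ |x_i-x_j|\le u\ \text{ or }\ ||x_i-x_j|-2|\le u^2\}\le C(Nu^2+\Lambda)
\end{equation}
for all $j$ and all $0<u\le1$. Call a node \emph{crowded} if another node lies within $\Lambda^3/N$ of it. A ball of radius $3$ contains $k$ disjoint couples of nodes at such a distance with probability at most $(C\Lambda^6)^k/k!$. So w.h.p.\ a maximal family of them has size $O(\Lambda^6)$ around every net point. With \eqref{eq:near}, this shows that every unit ball has $O(\Lambda^7)$ crowded nodes.

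\emph{Upper bound on $|\{g_v\ne0\}|$.} Let $s=o(N)$ be the largest number of nodes of $S$ in a unit ball. We claim that w.h.p., for all sparse admissible $v$ and all $y$,
\begin{equation}\label{eq:upper}
N\,|\{g_v\ne0\}\cap B(y,3)|\le C_1\big(s\log(N/s)+\Lambda\big).
\end{equation}
Take a net point within distance $1$ of $y$. Let $S'=S\cap X_3$, so that $|S'|\le Cs$, and let $J$ be the set where \eqref{eq:eig} fails. Put $\alpha(x)=(\one\{|x-x_j|\le1\})_{j\in S'}$. Among the vectors $\alpha(x_i)$ with $i\in X_2\setminus(S'\cup J)$, choose a basis of their span, indexed by $T_0$. Let $E$ be the set of $x\in\Omega_2$ for which $\alpha(x)$ is outside this span. Then $E$ contains $\{g_v\ne0\}\cap\Omega_2$, and contains no node outside $S'\cup T_0\cup J$.

Condition on the cells, and fix $S'$, $T_0$ and $J$. The set $E$ depends only on the nodes of $S'\cup T_0$. Given these, it is avoided by all nodes outside $S'\cup T_0\cup J$ with probability at most $\exp(-N|E|/2+Cs)$. There are at most $n^2(CN/s)^{Cs}$ choices of the three sets. A union bound over these choices, over $s$ and over the net proves \eqref{eq:upper}.

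\emph{Proof of (a) and (b).} Suppose that $s>\Lambda^8$ and that $B(y,1)$ contains $s$ nodes of $S$. Put $t=C_2\log(N/s)/N$, and fix $h$ with $|h|=t$. The set $E_j=B(x_j,1)\triangle B(x_j-h,1)$ lies in $\mathcal A_t(x_j)$ and has volume at least $ct$.

Let $j\in S$ be uncrowded. Consider the denominators in \eqref{eq:ann} for the $O(s)$ other nodes of $S$ within distance $3$ of $x_j$. All are at least $\Lambda^3/N$. By \eqref{eq:near}, the $k$th smallest is at least $c\sqrt{k/N}$ when $k\ge C\Lambda$. Hence
\[
\sum_{i\in S\setminus\{j\}}|E_i\cap E_j|\le Ct^2\big(N\Lambda^{-2}+\sqrt{Ns}\big)=o(t).
\]
At a point $x$ that lies in exactly one $E_j$ with $j\in S$, we have $g_v(x+h)\ne g_v(x)$, so one of the two values is nonzero. At least $s/2$ nodes of $S$ in $B(y,1)$ are uncrowded. Thus $|\{g_v\ne0\}\cap B(y,3)|\ge cst/8$. This contradicts \eqref{eq:upper} if $C_2$ is large enough. So (a) holds, and (b) follows from \eqref{eq:upper}.

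\emph{Proof of (c).} Take $|h|=10t$ and $E=\{x:\ |x-y|>1+t,\ |x+h-y|\le1-t\}$. Then $|E|\ge ct$ and $E\subset\mathcal A_{10t}(y)$. For $x\in E$, the nodes of $B(y,t)$ contribute the sum of their entries to $g_v(x+h)-g_v(x)$. By (a) and \eqref{eq:ann}, the other nodes of $S$ contribute only on a subset of $E$ of volume at most $C\Lambda^8t(M^{-1}+\sqrt t)=o(t)$. A nonzero sum would give $|\{g_v\ne0\}\cap B(y,3)|\ge cM/(4N)$, contrary to (b). The last assertion of the lemma is (c) with $t=M/N$ and $y$ a node of $S$. \qed

\section{Proof of Lemma \ref{lem:noext}}\label{app:noext}

Let $\lambda=\lambda_n$. Lemmas~\ref{lem:UC} and \ref{lem:sparse} also apply to $n-3$, $n-2$ and $n-1$ nodes with the same radius. Here we identify nodes with their positions. Each implication below holds outside an event of probability $o(1)$.

Call a set $V$ of independent uniform nodes \emph{wide} if $\K_\lambda(V)$ is supported on more than half of $V$. Its support is then all but an $o(1)$ fraction of $V$. By exchangeability, any node specified in advance belongs to that support.

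Let $V$ have $n-3$ or $n-2$ nodes, and let $x,y,y'$ be new independent uniform points. Put $\mathbf L=\A_V-\lambda$ and $\alpha(x)=(\one\{|x-x_j|\le1\})_{j\in V}$.

\emph{Claim 1. If $V$ is wide, then $V\cup\{x\}$ is not.} Indeed, an extended $v\in\ker\mathbf L$ has $\alpha(x)^{\mathsf T}v=g_v(x)\ne0$. So $\alpha(x)$ is outside the range of $\mathbf L$, and every vector of $\K_\lambda(V\cup\{x\})$ vanishes at $x$.

Suppose now that $V$ is not wide. The function $\alpha$ takes finitely many values. So Lemma~\ref{lem:sparse}(b), applied to a generic kernel vector, shows that $\alpha(x)$ is orthogonal to $\ker\mathbf L$, and hence lies in the range of $\mathbf L$. With $\mathbf L^+$ the pseudoinverse, define
\[
Q(x)=-\lambda-\alpha(x)^{\mathsf T}\mathbf L^+\alpha(x),\qquad
G(x,y)=\one\{|x-y|\le1\}-\alpha(x)^{\mathsf T}\mathbf L^+\alpha(y).
\]
Add up to three new points to $V$. The restriction to these points of any kernel vector of the enlarged matrix is a null vector of the Schur complement, which has diagonal entries $Q$ and off-diagonal entries $G$. So if the enlarged set is wide, this complement is singular.

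\emph{Claim 2. Let $(c,c')\ne(0,0)$ be a function of $V,y,y'$. If $V$ is not wide, then $cG(x,y)+c'G(x,y')\ne0$.} To see this, consider the vector
\[
w=\big(-\mathbf L^+(c\,\alpha(y)+c'\alpha(y')),\ c,\ c'\big)
\]
on $V\cup\{y,y'\}$. It satisfies \eqref{eq:eig} on $V$, so it is admissible. It is nonzero at $y$ or at $y'$. Neither of these has another node within $M^2/N$, since $N(M^2/N)^d\to0$. By Lemma~\ref{lem:sparse}, $w$ is not sparse, so it is extended. Finally, $w$ is independent of $x$, and $g_w(x)=cG(x,y)+c'G(x,y')$.

\emph{Claim 3. If $V$ is not wide, then $V\cup\{x,y\}$ is not wide.} Put $q=|Q|^{1/2}$. If the $2\times2$ complement is singular, then $G(x,y)=\pm q(x)q(y)$. Fix a sign, and let $\mathcal E(x,y)$ be the event that $V$ is not wide and this identity holds. By the Cauchy--Schwarz inequality,
\[
\PP\{\mathcal E(x,y)\}^2\le\PP\{\mathcal E(x,y)\cap\mathcal E(x,y')\}.
\]
Choose $(c,c')\ne(0,0)$, as a function of $V,y,y'$, with $cq(y)+c'q(y')=0$. On the last event, $cG(x,y)+c'G(x,y')=0$. By Claim 2, its probability is $o(1)$.

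Now let $V=[n-3]$, and let $x,y,z$ be the last three nodes. Suppose that $[n]$ is wide. By Claim 3, each of $V\cup\{x\}$, $V\cup\{y\}$ and $V\cup\{z\}$ is wide. By Claim 1, $V$ is not. Hence $Q(x)=Q(y)=Q(z)=0$. The $3\times3$ complement then has determinant $2G(x,y)G(y,z)G(x,z)$, which is nonzero by Claim 2 with $c'=0$. This contradicts the wideness of $[n]$. \qed

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

\emph{Disjointness.} If two motifs share a node, they share its pair, because no other node lies within $\ell$ of it. The nodes adjacent to exactly one member of this pair belong to both motifs, and they include a node of each other pair of either motif. So the motifs coincide.

\emph{Orders of magnitude.} Consider cores whose pairs have length at most $t=O(\ell)$. The expected number of twins is $O(nNt^d)$. For triangles, place one node of each pair and then the three partners. By \eqref{eq:ann}, their expected number is $O(n\cdot Nt\cdot Nt^2\cdot(Nt^d)^3)$.

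For a square with pairs $\{x,x'\}$, $\{y,y'\}$ and matching edges $xy$, $x'y'$, use the identity
\[
|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2=2(x-x')\cdot(y-y').
\]
It forces all four squared distances to lie within $2t^2$ of $1$. Given $x$, the node $y$ lies in a set of volume $O(t^2)$, and then $x'$ and $y'$ each lie in a set of volume $O(t^{d+1})$. So the expected numbers of twins, triangles and squares are at most
\begin{equation}\label{eq:orders}
Cn(Nt)^dN^{-(d-1)},\qquad Cn(Nt)^{3d+3}N^{-(3d-2)},\qquad Cn(Nt)^{2d+4}N^{-(2d+1)} .
\end{equation}

A core with forbidden region $F$ is a motif with probability $(1+o(1))e^{-N|F|}$. Two unit balls at distance $t$ have a symmetric difference of volume $bt+O(t^2)$. With \eqref{eq:ann}, this shows that $N|F|$ is $bN$ times the sum of the pair lengths, up to $o(1)$. By \eqref{eq:orders} and this exponential decay, we may compute the means with all pair lengths at most $K/N$, and then let $K\to\infty$.

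\emph{Means.} For twins we obtain $(1+o(1))nN^{-(d-1)}\cdot\frac12\int_{\RR^d}e^{-b|u|}du=(1+o(1))\beta_n(-1)$.

For squares, write
\[
y=x+(1+t_1/N^2)\nu,\qquad x'=x+u/N+t_2\nu/N^2,\qquad y'=y+w/N+t_3\nu/N^2,
\]
with $|\nu|=1$ and $u,w\perp\nu$. For $xy$, $x'y$, $xy'$ and $x'y'$, the quantity $N^2(\text{distance}-1)$ tends respectively to
\[
t_1,\qquad t_1-t_2+\tfrac12|u|^2,\qquad t_1+t_3+\tfrac12|w|^2,\qquad t_1-t_2+t_3+\tfrac12|u-w|^2 .
\]
The required signs $-,+,+,-$ cut out a simplex of volume $(u\cdot w)_+^3/6$ in $(t_1,t_2,t_3)$. The sphere of directions has area $d\theta_d$, and each square has four labelings. The mean is therefore $(b_\square+o(1))nN^{-(2d+1)}$.

For triangles, use as coordinates the vectors $u_a=N(x_{q_a}-x_{p_a})$ and the position, orientation and side lengths of $x_{p_1}x_{p_2}x_{p_3}$. Given $x_{p_1}$, bipolar coordinates show that Lebesgue measure gives the side lengths the density $d\theta_d(d-1)\theta_{d-1}(\sqrt3/2)^{d-3}$ at $(1,1,1)$. Let $\nu_a$ be the direction from $x_{p_a}$ to $x_{p_{a+1}}$. To first order, $q_ap_{a+1}$ is the shortest of the four distances between the two pairs when $u_a\cdot\nu_a$ and $u_{a+1}\cdot\nu_a$ are both positive. It is the longest when both are negative. The side length must then lie in an interval of length $(\mathrm m(u_a\cdot\nu_a,u_{a+1}\cdot\nu_a)+o(1))/N$. Each triangle has six labelings. The map $(u_a)\mapsto(-u_a)$ reverses $s_1s_2s_3$, so half of the integral belongs to each of the eigenvalues $0$ and $-2$. Each mean is therefore $(b_\triangle+o(1))nN^{-(3d-2)}$. This proves the case $k=1$.

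\emph{Factorial moments.} By disjointness, we only need to sum over $k$ disjoint cores. Call them \emph{separated} if nodes of different cores are at distance at least $N^{-1/2}$, and no node lies in the forbidden region of another core. For fixed shapes, independent uniform translates are separated with probability $1-o(1)$. By \eqref{eq:ann}, the forbidden regions $F_1,\dots,F_k$ of separated cores overlap in volume $o(1/N)$. So all of them are motifs with probability $(1+o(1))\prod_je^{-N|F_j|}$.

For arbitrary cores, this probability is at most $2\prod_je^{-N|F_j|/k}$. By \eqref{eq:orders}, the expected sum of these weights is $O(\beta_n(\lambda)^k)$. The weights depend only on the shapes, so the non-separated cores contribute $o(\beta_n(\lambda)^k)$. \qed

\section{Proof of Lemma \ref{lem:class}}\label{app:class}

Let $\kappa=d-1$ if $\lambda=-1$, and $\kappa=\kappa_d$ otherwise. Say that a type of configuration of boundedly many nodes has \emph{cost} $\gamma$ if its expected number of occurrences is at most $nM^{O(1)}N^{-\gamma}$. We will \emph{discard} finitely many types, each of cost at least $\kappa+1/2$ and each defined by distances alone. The set $\mathcal R'$ (for $\lambda=-1$) or $\mathcal R$ (for all other $\lambda$) consists of the nodes that belong to a discarded configuration. These sets have the required expected sizes.

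Costs are found by placing the nodes one at a time. Call a distance \emph{critical} if it is $1+O(\ell)$.
\begin{itemize}
\item A node within $O(\ell)$ of an earlier node adds $d-1$.
\item A node at critical distance from an earlier node adds $0$.
\item A node that closes a $3$-cycle of critical distances adds $1$, by \eqref{eq:ann}.
\item A $4$-cycle of critical distances has cost $1/2$. Indeed, if its first and third nodes are within $\sqrt\ell$, the third lies in a set of volume $O(\ell^{3/2})$. Otherwise the fourth does, by \eqref{eq:ann}.
\item A square with pair lengths $O(\ell)$ has cost $2(d-1)+3$, by \eqref{eq:orders}.
\end{itemize}

\emph{Blocks.} A \emph{clump} is a component of the graph that joins nodes at distance at most $\ell$. Discard the configurations formed by seven nodes within $O(\ell)$ of each other and a node within distance $7$ of them. Their cost is $6(d-1)-1\ge\kappa_d+1$. From now on, let $i\in\supp v$ be in no discarded configuration. Every clump that meets $B(x_i,6)$ then has at most six nodes.

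Such a clump has at most $15$ internal distances. So for some $t=M^k/N$ with $1\le k\le16$, none of them lies in $(t,Mt]$. The balls of radius $t$ about its nodes then partition the clump into groups, to which Lemma~\ref{lem:sparse}(c) applies. Hence $v$ sums to zero over the clump.

A \emph{block} is a nonempty intersection of a clump with $\supp v$. Blocks near $x_i$ have sum zero, and so have at least two nodes. Two blocks are \emph{linked} if the adjacency submatrix between them is not constant. All distances between them are then critical. A link is \emph{crossed} if it contains an induced matching of two edges. Otherwise, the neighborhoods of the nodes of one block in the other are nested. For $j$ in a block $\Gamma$ within distance $4$ of $x_i$, equation \eqref{eq:eig} becomes
\begin{equation}\label{eq:block}
(\lambda+1)v_j=\sum_{\Gamma'\text{ linked to }\Gamma}\ \sum_{k\in\Gamma'}\A_{jk}v_k .
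\end{equation}

The \emph{weight} of a family of blocks is $w=\sum(|\Gamma|-1)$. A connected family has cost $w(d-1)$. A cycle of length $3$ or $4$ adds at least $1/2$ to this base cost, and a crossed link adds $3$. Let $\mathcal C$ be the component of the block of $i$ in the graph of links.

\emph{The case $\lambda=-1$.} Discard single blocks of weight at least $2$, and two linked blocks. Both have cost $2(d-1)$. Then $\mathcal C$ is one block of two nodes.

\emph{The case $\lambda\ne-1$.} Explore $\mathcal C$ from the block of $i$, and stop if the weight reaches $5$. This involves at most five blocks. Discard the following families:
\begin{itemize}
\item weight at least $5$, with cost $5(d-1)\ge\kappa_d+1$;
\item weight $4$ with a cycle, with cost $4(d-1)+\frac12\ge\kappa_d+\frac12$;
\item weight $3$ or $4$ with a crossed link, with cost $3d\ge\kappa_d+2$.
\end{itemize}
Three possibilities remain for $\mathcal C$. It is a tree of weight at most $4$ with no crossed link, or two blocks of size two with a crossed link, or three blocks of size two with three uncrossed links.

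We use the following observation. Suppose that the right side of \eqref{eq:block} on $\Gamma$ comes from a single uncrossed link, to $\Gamma'$. The neighborhoods in $\Gamma'$ of the nodes of $\Gamma$ are nested. The sums of $v$ over them equal $(\lambda+1)v_j$, so they are nonzero and take both signs. These neighborhoods are therefore nonempty, proper and not all equal. Hence $|\Gamma'|\ge3$. Moreover, some node of $\Gamma'$ is adjacent to all of $\Gamma$, and so receives no contribution from $\Gamma$.

Suppose that $\mathcal C$ is a tree. A single block contradicts \eqref{eq:block}. By the observation, the neighbor of a leaf has at least three nodes and is not a leaf. So $\mathcal C$ consists of a central block of size three and two leaves of size two. For either leaf, label the central block so that the two neighborhoods are $\{k_1\}$ and $\{k_1,k_2\}$. Their sums are opposite, so $v_{k_2}=-2v_{k_1}$ and $v_{k_3}=v_{k_1}$. Thus $k_2$ is the node of the central block with the entry of largest modulus, and it is the same for both leaves. The other two central nodes receive no contribution in \eqref{eq:block}, a contradiction.

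Suppose that $\mathcal C$ consists of three blocks of size two. An uncrossed $2\times2$ link with exactly two edges contributes nothing to one of its blocks. The observation, applied to that block, rules this out. So every link has a unique edge or a unique non-edge, and contributes only to its two endpoints. All six nodes need a contribution, so these endpoints are distinct. Thus $\mathcal C$ has the adjacency pattern of a triangle core.

\emph{The forbidden region.} In every case, $\mathcal C$ now has the pattern of a core, with cost at least $\kappa$. If one of its blocks is not a whole clump, the extra node adds $d-1$, and we discard the configuration. So $\mathcal C$ is a core, and no other node lies within $\ell$ of it.

Suppose that an outside node $j$ is adjacent to exactly one node of a pair of $\mathcal C$. Then $j\notin\supp v$, since otherwise its block would be linked to $\mathcal C$. So $g_v(x_j)=0$, and $j$ must be adjacent to some but not all nodes of a second block. If that block is in $\mathcal C$, then $j$ closes a $3$-cycle, which adds $1$ to the cost. Otherwise, $j$ and two nodes of that block add $d-1$. We discard both types. Thus $\mathcal C$ is a motif. By \eqref{eq:block}, it is a $\lambda$-motif, and $v$ is proportional on it to its eigenvector. \qed

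\section{Proof of Theorems \ref{thm:vec}--\ref{thm:sing}}\label{app:thm}

\emph{Theorem~\ref{thm:vec}.} Part (i) follows from Lemmas~\ref{lem:UC} and \ref{lem:sparse}. Under the hypothesis of (iii), Markov's inequality shows that w.h.p.\ $\mathcal R=\emptyset$ and $Y_0=Y_{-2}=0$. Lemma~\ref{lem:class} then excludes sparse eigenvectors with $\lambda\ne-1$.

For (ii), call an eigenvalue wide if its eigenspace is supported on more than half of the nodes. W.h.p.\ all other eigenspaces consist of sparse vectors. By Lemma~\ref{lem:sparse}, they are all supported on the nodes that have another node within $M^2/N$. Their total dimension therefore has expectation $o(n)$. The same holds for $\A_{[n-1]}$.

Suppose that $m_n(\lambda)\ge2$ and that node $n$ is in the support of $\K_\lambda([n])$. By \eqref{eq:del}, the space $\K_\lambda([n-1])$ has dimension $m_n(\lambda)-1\ge m_n(\lambda)/2$, and $g_w(x_n)=0$ for all its vectors $w$. By exchangeability,
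\[
\EE\sum_{\lambda\text{ wide},\ m_n(\lambda)\ge2}m_n(\lambda)
\le4\,\EE\sum_\lambda\dim\K_\lambda([n-1])\,\one\{g_w(x_n)=0\text{ for all }w\in\K_\lambda([n-1])\}.
\]
On the right, the eigenvalues of $\A_{[n-1]}$ that are not wide contribute $o(n)$. For the wide ones, condition on the first $n-1$ nodes. On the event of Lemma~\ref{lem:UC}, each indicator has conditional expectation $o(1)$. So the right side is $o(n)$, and (ii) follows from Markov's inequality.

\emph{Theorem~\ref{thm:mult}.} By Lemma~\ref{lem:noext}, w.h.p.\ every eigenvector for the prescribed value is sparse. Let $\lambda\in\{0,-2\}$. The motifs are disjoint, so their eigenvectors are linearly independent. By Lemma~\ref{lem:class}, any eigenvector differs from a combination of them by a vector supported in $\mathcal R$. Hence w.h.p.
\[
Y_\lambda\le m_n(\lambda)\le Y_\lambda+|\mathcal R| .
\]
For $\lambda=-1$, the same holds with $\mathcal R'$. In both cases the error term has expectation $o(\beta_n(\lambda))$. Lemma~\ref{lem:count} now gives the Poisson limit by the method of moments, and the law of large numbers by Chebyshev's inequality. For $\lambda_n\notin\{0,-1,-2\}$ there are no $\lambda_n$-motifs, so $m_n(\lambda_n)\le|\mathcal R|$ w.h.p. This proves (ii).

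\emph{Theorem~\ref{thm:sing}.} By passing to subsequences, we may assume that $\beta_n(0)$ converges in $[0,\infty]$ and that one of three cases holds. If $a_n\ge\log^{C_0}n$, then \eqref{eq:main} follows from Theorem~\ref{thm:mult}. If $a_n\to\infty$ and $a_n<\log^{C_0}n$, then $\beta_n(0)\to\infty$, and Lemma~\ref{lem:count} gives $Y_0\ge1$ w.h.p. If $a_n$ is bounded, the graph has an isolated node w.h.p.\ \cite{penrose}. In the last two cases, both sides of \eqref{eq:main} tend to zero. \qed

\end{document}
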